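\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Px}{\mathcal P}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\Data}{\mathcal Z}
\newcommand{\alg}{\mathcal A}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\nats}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\er}{\operatorname{er}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Lab}{\mathrm{Label}}
\newcommand{\Duel}{\mathrm{Duel}}
\newcommand{\algbox}[2]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\raggedright #1\par\smallskip\hrule\smallskip #2\end{minipage}}\end{center}}

\title{Activized Learning by Counting Patterns:\\
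A Short Proof that Universal Activizers Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Hanneke's theorem that every VC class has a universal
activizer: a procedure converting an arbitrary passive learner into an active
learner whose label complexity is of strictly smaller order, for every
nontrivial target function and distribution. The proof has four elementary
lemmas, and its only outside tool is Hoeffding's inequality. The number of
label requests is bounded deterministically, by double counting. The inferred
labels are correct because a monotone function of the version space is, with
exponentially high probability, close to its lowest possible value. The same
observation also gives a short analysis of Hanneke's original algorithm.
\end{abstract}

\section{Introduction and Background}
\label{sec:intro}

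A passive learner receives a random labeled sample, while an active learner
receives unlabeled examples and chooses which labels to pay for. It is natural
to ask whether this freedom always helps. In the noise-free setting,
\citet[Theorem~6]{hanneke:12} answered the question in a very strong form. For
every class of finite VC dimension, a single meta-algorithm improves the order
of the label complexity of \emph{every} passive algorithm, for \emph{every}
nontrivial target and distribution, and it needs no knowledge of the
distribution. The statement is simple, but its proof passes through fifteen
lemmas. The purpose of this article is to prove it by a short and direct
argument.

\subsection{Background}

\subsubsection{Activized Learning}

The method of \citet{cohn:94} requests a label whenever the classifiers
consistent with the earlier labels (the \emph{version space}) disagree about
it. Even for intervals on the line, this can mean requesting every label.
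\citet{balcan:10} showed that strict asymptotic improvements are nevertheless
available for all VC classes, if the algorithm may depend on the distribution.
\citet{hanneke:09,hanneke:12} removed this dependence by replacing disagreement
with shattering. \citet{yang:13} extended the theorem to uniform classification
noise, and \citet{hanneke:24a} study distribution-dependent rates of active
learning for general classes. We know of no later, shorter proof of the theorem
itself, so we take the original proof as the point of comparison.

That proof considers the tuples shattered by arbitrarily small balls around the
target (the \emph{shatter cores}), and singles out the first tuple length at
which they have probability zero. It uses the VC generalization bound to compare
the version space with these balls. It then transfers the conclusions to three
kinds of estimated probabilities, which determine which labels to request, which
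labels to infer, and how many examples the budget can cover.

We keep the overall plan of \citet{hanneke:12}: form a version space, label a
large sample partly by inference, run the passive algorithm, and choose among
several resulting classifiers. The idea of judging a label by how much of the
version space's variety it leaves intact is also his. Comparing two classifiers
on the points where they disagree is the selection step of \citet{balcan:10}.

\subsubsection{Related Techniques}

The closest relatives of our inference rule come from online prediction with
abstention. \citet{goel:23} use shattering probabilities as potential functions
there. \citet{edelman:26} sum a score over the $k$-element subsets of a sample,
and bound abstentions by counting subsets. \citet{blanchard:26} merge all orders
of shattering into one weighted potential, and abstain when both labels leave it
large; the probability of abstaining is then small for every version space. Our
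rule follows the same principle, with the number of label patterns on $k$ points
as the potential. Those works bound a number of mistakes, whereas an activizer
for an arbitrary passive algorithm calls for a sample with no mistakes at all.

Leave-one-out counting of patterns goes back to \citet{haussler:94}. Splitting a
sample into independent blocks, to turn a constant probability of success into
an exponentially high one, is a familiar device in the study of universal rates
\citep{bousquet:21}. In particular, \citet{hanneke:24b} apply it to the VC
dimension of the version space. Our Lemma~\ref{lem:floor} applies it at the
essential infimum of an arbitrary monotone function.

\subsection{Summary of Contributions}

\begin{itemize}
\item We give a subroutine that, for any fixed $k$, labels $(k+1)q$ random
examples using at most $(3d+1)q$ label requests, where $d$ is the VC dimension.
The bound on requests always holds, and the probability of any wrong label is
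exponentially small in $q$.
\item We deduce the existence of universal activizers. The proof uses no shatter
cores, no target-dependent tuple length, no generalization bound, and no
estimate of the probability of a request. All samples given to the passive
algorithm have sizes fixed in advance. We also recover the refinements noted by
\citet{hanneke:12}: targets in the closure of the class, passive label
complexities that are merely $\omega(\log(1/\eps))$, and a loss in accuracy by a
factor arbitrarily close to $1$.
\item Hanneke states his theorem for a particular procedure, Meta-Algorithm~1.
To cover that statement literally, we also give a short proof for that
procedure, with its original estimators and constants.
\end{itemize}

\subsection{Outline of the Paper}

Section~\ref{sec:definitions} fixes the setting. Section~\ref{sec:activizer}
presents the algorithm and states the results, and Section~\ref{sec:open} lists
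some remaining questions. Appendix~\ref{app:patterns} contains the whole proof
that universal activizers exist. Appendix~\ref{app:original}, on which that
proof does not depend, treats Meta-Algorithm~1.

\section{Definitions and Notation}
\label{sec:definitions}

We work in the setting of \citet{hanneke:12}, including its convention that all
sets and functions arising in the analysis are measurable. A \emph{classifier}
is a measurable map from an instance space $\X$ to $\{-1,+1\}$. A set $\HH$ of
classifiers \emph{shatters} a tuple in $\X^k$ if it realizes all $2^k$ labelings
of the tuple; thus $\HH$ shatters the empty tuple exactly when
$\HH\neq\emptyset$. Throughout, $\CC$ is a \emph{VC class}: the greatest length
$d$ of a tuple it shatters satisfies $1\le d<\infty$. Write
$\HH[(x,y)]=\{h\in\HH: h(x)=y\}$ and $[m]=\{1,\ldots,m\}$.

The examples $X_1,X_2,\ldots$ are independent with distribution $\Px$, and are
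labeled by a target classifier $f$. Let $\er(h)=\Px(x: h(x)\neq f(x))$, and let
\[
\Data_m=\big((X_i,f(X_i))\big)_{i\le m},\qquad
V_m=\{h\in\CC : h(X_i)=f(X_i)\text{ for all } i\le m\}.
\]
We write $f\in\cl(\CC)$ if $\inf_{h\in\CC}\er(h)=0$, which includes the case
$f\in\CC$. For such $f$, the version space $V_m$ is almost surely nonempty,
since $\PP(V_m=\emptyset)\le m\er(h)$ for each $h\in\CC$.

A \emph{passive algorithm} $\alg_p$ maps a finite labeled sequence to a
classifier. An \emph{active algorithm} with budget $n$ may inspect the whole
unlabeled sequence, requests at most $n$ labels one after another, and returns
a classifier $\hat h_n$. Either kind may be randomized.

\begin{definition}
An active algorithm \emph{achieves label complexity} $\Lambda$, a function with
values in $\nats\cup\{\infty\}$, if $\E[\er(\hat h_n)]\le\eps$ for all $f$,
$\Px$, $\eps\in(0,1)$, and $n\ge\Lambda(\eps,f,\Px)$. The definition for a
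passive algorithm is the same, with $\alg_p(\Data_n)$ in place of $\hat h_n$.
A pair $(f,\Px)$ is \emph{nontrivial} for $\Lambda$ if $\Lambda(\eps,f,\Px)$ is
finite for all $\eps$, and is $\omega(\log^s(1/\eps))$ as $\eps\to0$ for every
$s\ge0$.
\end{definition}

\begin{definition}
\label{def:activizer}
A \emph{universal activizer} for $\CC$ is a procedure $\alg_a$ with the
following property. Whenever a passive algorithm $\alg_p$ achieves a label
complexity $\Lambda_p$, the active algorithm $\alg_a(\alg_p,\cdot)$ achieves a
label complexity $\Lambda_a$ such that each pair $(f,\Px)$ with $f\in\CC$ that
is nontrivial for $\Lambda_p$ satisfies, for some $c\in[1,\infty)$,
\begin{equation}
\label{eq:goal}
\Lambda_a(c\eps,f,\Px)=o\big(\Lambda_p(\eps,f,\Px)\big)\quad\text{as }\eps\to0.
\end{equation}
\end{definition}

We call a sequence of events $E_n$ \emph{exponentially likely} if
$\PP(E_n)\ge1-ae^{-bn}$ for all $n$. The constants $a,b>0$ may depend on
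$\CC$, $f$, $\Px$, and any parameters held fixed, but not on $n$. Finitely many
values of $n$ can always be ignored, by increasing $a$. By a union bound, the
property passes to intersections of a fixed number of such events, and of
polynomially many if they share the same constants.

We use the following inequality of \citet[Section~5]{hoeffding:63}. Let $U$ be
the average of a symmetric $[0,1]$-valued function of $k$ arguments over all
$k$-element subsets of $s\ge k$ i.i.d.\ random variables. Then for $t>0$,
\begin{equation}
\label{eq:hoeffding}
\PP(U-\E U\ge t)\le\exp\{-2\lfloor s/k\rfloor t^2\},
\end{equation}
and likewise for $\E U-U$. The case $k=1$ is the usual bound for a sample mean.

\section{An Activizer Based on Counting Patterns}
\label{sec:activizer}

\subsection{The Activizer}

Consider a set $V\subseteq\CC$ and points $x_1,\ldots,x_m$. For
$I\subseteq[m]$, let $V|_I=\{(h(x_j))_{j\in I}:h\in V\}$ be the set of
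\emph{patterns} of $V$ on $I$. For $i\notin I$ and a label $y$, say that
$(i,y)$ \emph{preserves} $I$ if
\[
V[(x_i,y)]\big|_I=V|_I,
\]
that is, if giving $x_i$ the label $y$ rules out no pattern on $I$. Given
$k<m$, call $y$ \emph{plausible for $i$} if $(i,y)$ preserves at least two
thirds of the $k$-element subsets of $[m]\setminus\{i\}$. We request a label
only when both of its values are plausible.

In what follows, the unlabeled sequence is divided in advance into disjoint
infinite subsequences, one for each call to a subroutine. A call takes its
\emph{fresh} examples from its own subsequence, in order.

\algbox{Subroutine: $\Lab(k,q)$\\
Input: integers $k,q\ge1$\\
Output: a labeled sequence of length $m=(k+1)q$}{
0. Request the labels of $q$ fresh examples\\
1. Let $V$ be the set of $h\in\CC$ consistent with them (if there are none, let $V=\CC$)\\
2. Take $m$ more fresh examples $x_1,\ldots,x_m$\\
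3. For $i=1,\ldots,m$\\
4. \quad If both labels are plausible for $i$, request the label of $x_i$ and call it $\hat y_i$\\
5. \quad Else let $\hat y_i$ be the label plausible for $i$ (or $+1$ if neither is)\\
6. Return $((x_1,\hat y_1),\ldots,(x_m,\hat y_m))$}

Larger values of $k$ save more labels. However, the value of $q$ needed for the
inferences to be reliable depends on $k$, and on the unknown $f$ and $\Px$. We
therefore try many values of $k$ and let the resulting classifiers compete,
starting from the largest value. In this order, the classifier for any fixed $k$
is followed by only a bounded number of comparisons, each of which receives a
constant fraction of the budget.

\algbox{Meta-Algorithm P\\
Input: passive algorithm $\alg_p$, label budget $n$\\
Output: classifier $\hat h$}{
0. Let $\hat h$ be the constant classifier $+1$\\
1. For $j=\lfloor\log_2(n/(5d))\rfloor$ down to $1$ (no rounds if $n<10d$)\\
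2. \quad $q_j\gets\lfloor n/(5d\cdot2^j)\rfloor$\\
3. \quad $h_j\gets\alg_p(\Lab(4^j,q_j))$\\
4. \quad $\hat h\gets\Duel(\hat h,h_j,q_j)$\\
5. Return $\hat h$}

\algbox{Subroutine: $\Duel(g,h,q)$\\
Input: classifiers $g,h$, integer $q\ge1$\\
Output: one of $g,h$}{
0. If $g$ and $h$ disagree on fewer than $q$ fresh examples, return $g$\\
1. Request the labels of the first $q$ fresh examples on which they disagree\\
2. Return the one that makes fewer mistakes on these examples ($g$ in case of a tie)}

\subsection{An Example}

Let $\CC$ be the class of intervals $[u,v]\subset(0,1)$, with $\Px$ uniform, and
suppose the target interval is a single point. Almost surely, all $q$ initial
labels in $\Lab(1,q)$ are negative, and $V$ consists of the intervals lying in
the gaps left by these $q$ examples. The members of $V$ disagree about every
$x_i$, so disagreement alone saves nothing. On the other hand, $(i,-1)$
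preserves every $\{j\}$ with $j\neq i$, while $(i,+1)$ preserves $\{j\}$ only if
$x_i$ and $x_j$ share a gap. Thus the subroutine correctly infers the label
$-1$, unless the gap of $x_i$ holds at least two thirds of the other points.

If instead the target has a small width $w>0$, and the initial examples all miss
it, the same inferences are made and some may be wrong. The examples miss it
with probability $(1-w)^q$. This illustrates the general guarantee: failure is
exponentially unlikely, at a rate that depends on the target.

\subsection{General Results on Activized Learning}

The following is the main result. It is proved in Appendix~\ref{app:patterns}.

\begin{theorem}
\label{thm:main}
Meta-Algorithm P is a universal activizer for every VC class $\CC$. More
precisely, if $\alg_p$ achieves $\Lambda_p$, then Meta-Algorithm P applied to
$\alg_p$ achieves a label complexity $\Lambda_a$ such that \eqref{eq:goal} holds
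for every $c>1$, every $\Px$, and every $f\in\cl(\CC)$ with
$\infty>\Lambda_p(\eps,f,\Px)=\omega(\log(1/\eps))$.
\end{theorem}

Two observations drive the proof. First, among any $k+1$ points, those whose
label can be flipped in every pattern form a shattered set. There are at most
$d$ of them, so few labels are requested. Second, the expected number of
patterns on $k$ random points soon comes close to the lowest value that correct
labels can ever bring it to. From then on, one more correct label rarely removes
a pattern, so the correct label is plausible.

The second observation also applies to shattering probabilities. This gives the
theorem in its original wording. Appendix~\ref{app:original} restates the
algorithm and gives the proof.

\begin{theorem}
\label{thm:original}
Meta-Algorithm 1 of \citet{hanneke:12} is a universal activizer for every VC
class $\CC$. It satisfies the conclusion of Theorem~\ref{thm:main} for every
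$c>2$.
\end{theorem}

\subsection{Implementation and Efficiency}

Meta-Algorithm P accesses $\CC$ only through the value of $d$ and tests of
whether a labeled sequence is consistent with some member of $\CC$. It is
designed for ease of analysis. As written, it enumerates all $k$-element subsets
of a sample and makes $O(\log n)$ batches of requests. Meta-Algorithm~1 has the
advantages of using three batches, and of having a main body that runs in
polynomial time given an efficient consistency test
\citep[Section~4.4]{hanneke:12}. In both methods, the comparison of two
classifiers that agree almost everywhere may inspect infinitely many unlabeled
examples, as the model permits.

\section{Open Problems}
\label{sec:open}

\begin{itemize}
\item \citet{hanneke:12} also has separate results on the size of the
improvement, in terms of a generalized disagreement coefficient, and on learning
with noise. We do not treat these. Can a sequential version of $\Lab$ give them
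equally short proofs?
\item Our argument reaches every $c>1$ in Definition~\ref{def:activizer}. It
does not answer Hanneke's question of whether $c=1$ is always possible.
\end{itemize}

\appendix

\section{Proofs Related to Section~\ref{sec:activizer}: Counting Patterns}
\label{app:patterns}

Fix $\CC$, $\Px$, and $f\in\cl(\CC)$. Lemma~\ref{lem:count} bounds the number of
requests made by $\Lab$, Lemmas~\ref{lem:floor} and~\ref{lem:correct} show that
its output is correct, and Lemma~\ref{lem:duel} handles $\Duel$.

\begin{lemma}
\label{lem:count}
On any data, $\Lab(k,q)$ requests at most $(3d+1)q$ labels.
\end{lemma}

\begin{proof}
Let $J\subseteq[m]$ have $k+1$ elements. Call $i\in J$ \emph{free in $J$} if
both $(i,+1)$ and $(i,-1)$ preserve $J\setminus\{i\}$. In that case every
pattern on $J\setminus\{i\}$ extends to $J$ in both ways, so $V|_J$ is closed
under flipping coordinate $i$. Since $V\neq\emptyset$, we may start from one
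pattern and flip any of the free coordinates in turn. Hence $V$ shatters the
points at the free coordinates, and at most $d$ indices are free in $J$.

If the label of $x_i$ is requested, both labels are plausible for $i$, so at
least one third of the $k$-element subsets $I$ of $[m]\setminus\{i\}$ are
preserved by both. For each of these, $i$ is free in $I\cup\{i\}$. Let $Q$ be
the number of requests in Step~4. Counting the pairs $(i,J)$ with $i$ free in
$J$ gives
\[
\frac Q3\binom{m-1}{k}\le d\binom{m}{k+1}
=\frac{dm}{k+1}\binom{m-1}{k}=dq\binom{m-1}{k}.
\]
Thus $Q\le3dq$. Step~0 makes $q$ further requests.
\end{proof}

\begin{lemma}
\label{lem:floor}
Let $\Phi$ be a bounded real function on subsets of $\CC$, with
$\Phi(\HH)\le\Phi(\HH')$ whenever $\HH\subseteq\HH'$. Define its \emph{floor} as
the number
\[
\varphi=\inf_{s\in\nats}\ \operatorname{ess\,inf}\Phi(V_s).
\]
Then $\Phi(V_n)\ge\varphi$ almost surely for every $n$, and for each fixed
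$\eta>0$ the event $\Phi(V_n)<\varphi+\eta$ is exponentially likely.
\end{lemma}

\begin{proof}
The first claim is immediate from the definition. The definition also provides
an $s$ with $p=\PP(\Phi(V_s)<\varphi+\eta)>0$. Among the first $n$ examples,
form $\lfloor n/s\rfloor$ disjoint blocks of length $s$. Their version spaces
are independent copies of $V_s$, and each contains $V_n$. Therefore
$\PP(\Phi(V_n)\ge\varphi+\eta)\le(1-p)^{\lfloor n/s\rfloor}$.
\end{proof}

\begin{lemma}
\label{lem:correct}
For fixed $k$, it is exponentially likely in $q$ that $\Lab(k,q)$ returns
$\hat y_i=f(x_i)$ for all $i\in[m]$.
\end{lemma}

\begin{proof}
If $f(x_i)$ is plausible for $i$, then $\hat y_i=f(x_i)$, whether it comes from
Step~4 or Step~5. So it suffices to bound the probability that some $f(x_i)$ is
not plausible.

Let $\Phi(\HH)\in[0,2^k]$ be the expected number of patterns of $\HH$ on $k$
independent draws from $\Px$. Fix $i$, and let $V'=V[(x_i,f(x_i))]$. The pair
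$(V,V')$ is distributed as $(V_q,V_{q+1})$. By Lemma~\ref{lem:floor}, there are
$a,b>0$, not depending on $q$ or $i$, such that with probability at least
$1-ae^{-bq}$,
\begin{equation}
\label{eq:drop}
\varphi\le\Phi(V')\le\Phi(V)<\varphi+1/6.
\end{equation}
Condition on $x_i$ and the $q$ initial examples, and suppose \eqref{eq:drop}
holds. The other $m-1\ge kq$ points $x_j$ are still i.i.d.\ with distribution
$\Px$. For a $k$-element set $I\subseteq[m]\setminus\{i\}$, the number of
patterns in $V|_I$ but not in $V'|_I$ has mean $\Phi(V)-\Phi(V')<1/6$. So
$(i,f(x_i))$ fails to preserve $I$ with probability less than $1/6$. By
\eqref{eq:hoeffding}, the fraction of such sets $I$ that it fails to preserve
exceeds $1/3$ with probability at most $e^{-q/18}$.

A union bound over $i$ shows that the probability of any wrong label is at most
$(k+1)q\,(ae^{-bq}+e^{-q/18})$.
\end{proof}

\begin{lemma}
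\label{lem:duel}
For any classifiers $g,h$ and any $\lambda>1$, the output of $\Duel(g,h,q)$ has
error rate at most $\lambda\min\{\er(g),\er(h)\}$, except with probability at
most $\exp\{-\frac q2(\frac{\lambda-1}{\lambda+1})^2\}$.
\end{lemma}

\begin{proof}
Either output will do unless one error rate exceeds $\lambda$ times the other.
Suppose $\er(h)>\lambda\er(g)$; the other case is symmetric. Let $u$, $v$, and
$w$ be the probabilities that only $h$ errs, that only $g$ errs, and that both
err. Then $u+w>\lambda(v+w)$, so $u>\lambda v$. In particular $u>0$, so $q$
points of disagreement are found almost surely. On each of them, independently,
$h$ is the one that errs with probability $u/(u+v)>\lambda/(\lambda+1)$. To be
returned, $h$ must err on at most half of them. Now apply \eqref{eq:hoeffding}
with $k=1$ and $t=\frac{\lambda-1}{2(\lambda+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
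By Lemma~\ref{lem:count}, round $j$ requests at most $(3d+2)q_j\le n2^{-j}$
labels, so the budget is always respected. Let $\hat h_n$ be the output, and let
$R(m)=\E[\er(\alg_p(\Data_m))]$. Given $c>1$, fix $\rho\in(1,c)$. We claim that
for every $K\ge1$ there are $a,b>0$ such that, for all $n$,
\begin{equation}
\label{eq:gain}
\E[\er(\hat h_n)]\le\rho\sup_{m\ge Kn}R(m)+ae^{-bn}.
\end{equation}

Fix $j$ with $2^j\ge10dK$. We may assume $n\ge5d\cdot2^j$, so that round $j$
takes place and $q_j\ge n/(10d\cdot2^j)$. The sample labeled in this round has
the nonrandom size $m_j=(4^j+1)q_j\ge Kn$. Let $h^*$ be the classifier that
$\alg_p$ would return, with the same internal randomness, if this sample carried
its true labels. Then $\E[\er(h^*)]=R(m_j)$. By Lemma~\ref{lem:correct}, it is
exponentially likely in $n$ that $h_j=h^*$.

The last $j$ calls to $\Duel$ have parameters $q_j\le\cdots\le q_1$, and each
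uses examples independent of its two classifiers. Apply Lemma~\ref{lem:duel} to
each, conditionally on those classifiers, with $\lambda=\rho^{1/j}$. It is
exponentially likely that the first of these calls leaves
$\er(\hat h)\le\lambda\er(h_j)$, and that each later one increases $\er(\hat h)$
by a factor of at most $\lambda$. So it is exponentially likely that
$\er(\hat h_n)\le\rho\er(h^*)$. As error rates lie in $[0,1]$, taking
expectations proves \eqref{eq:gain}.

Finally, let $\Lambda_a$ be the pointwise smallest label complexity achieved by
the active algorithm. The first term in \eqref{eq:gain} is at most $\rho\eps$
once $n\ge\Lambda_p(\eps,f,\Px)/K$. The second is at most $(c-\rho)\eps$ once
$n\ge b^{-1}\ln\frac{a}{(c-\rho)\eps}$. Hence, for each fixed $K$,
\[
\Lambda_a(c\eps,f,\Px)\le\Lambda_p(\eps,f,\Px)/K+O(\log(1/\eps)).
\]
If $\infty>\Lambda_p(\eps,f,\Px)=\omega(\log(1/\eps))$, it follows that
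$\limsup_{\eps\to0}\Lambda_a(c\eps,f,\Px)/\Lambda_p(\eps,f,\Px)\le1/K$. Since
$K$ is arbitrary, \eqref{eq:goal} holds. Every nontrivial pair meets this
condition on $\Lambda_p$, so Meta-Algorithm P is a universal activizer.
\end{proof}

\section{Proofs Related to Section~\ref{sec:activizer}: The Original Activizer}
\label{app:original}

\subsection{Definition of Meta-Algorithm 1 and its Estimators}

We restate the procedure of \citet[Section~4.1 and Appendix~B.1]{hanneke:12},
following the arXiv version of August 2011. Two further i.i.d.\ unlabeled
sequences, $W_1=(w_1,w_2,\ldots)$ and $W_2$, are set aside from the data in
advance. Let $\ell=\lfloor n/3\rfloor$ and $V=V_\ell$. For each $k\ge1$, cut
$W_2$ into consecutive $(k-1)$-tuples, which are empty when $k=1$. Of the first
$m^3$ tuples, retain those that $V$ shatters, and define
\begin{align*}
\hat\Delta^{(k)}_m(x)&=\text{the fraction of retained $S$ such that $V$ shatters $(S,x)$},\\
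\hat\Gamma^{(k)}_m(x,y)&=\text{the fraction of retained $S$ that $V[(x,-y)]$ does not shatter},\\
\hat D_k&=2/\ell+\ell^{-3}\,\big|\{i\le\ell^3:\hat\Delta^{(k)}_\ell(w_i)\ge1/8\}\big|.
\end{align*}
The fractions are $0$ if no tuple is retained.

\algbox{Meta-Algorithm 1 \citep{hanneke:12}\\
Input: passive algorithm $\alg_p$, label budget $n$\\
Output: classifier $\hat h$}{
0. Request the labels of $X_1,\ldots,X_\ell$, which determine $V$; let $t\gets\ell$ and $N\gets d+1$\\
1. For $k=1,\ldots,N$, with $M_k=\lfloor n/(6\cdot2^k\hat D_k)\rfloor$\\
2. \quad For $m=\ell+1,\ldots,\ell+M_k$\\
3. \qquad If $\hat\Delta^{(k)}_m(X_m)\ge1/2$ and $t<\lfloor2n/3\rfloor$, request the label of $X_m$ and add $1$ to $t$\\
4. \qquad Else give $X_m$ a label $y$ maximizing $\hat\Gamma^{(k)}_m(X_m,y)$\\
5. \quad Let $\LL_k$ be these $M_k$ labeled examples, and let $h_k=\alg_p(\LL_k)$\\
6. For $1\le j<k\le N$, request the labels of the first $\lfloor\ell/(j(N-j)\ln(eN))\rfloor$ examples\\
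\quad\ after index $\ell+\max_iM_i$ on which $h_j$ and $h_k$ disagree, and let $e_{kj}$ be the fraction\\
\quad\ of them on which $h_k$ errs ($0$ if there are none)\\
7. Return $h_k$ for the largest $k$ such that $e_{kj}\le7/12$ for all $j<k$}

Steps~0--5 request at most $\lfloor2n/3\rfloor$ labels. Step~6 requests at most
$\ell$, since $\sum_{j<N}1/j\le\ln(eN)$. So the budget is respected.

\subsection{Proof of Theorem~\ref{thm:original}}

Besides \eqref{eq:hoeffding}, we use the standard Chernoff bound: a binomial
variable with mean at most $\mu$ exceeds $2\mu$ with probability at most
$e^{-\mu/3}$.

\begin{proof}
Fix $\Px$, $f\in\cl(\CC)$, and $K\ge1$. It suffices to prove \eqref{eq:gain}
with $\rho=2$, since the last paragraph of Appendix~\ref{app:patterns} then
gives \eqref{eq:goal} for every $c>2$.

Let $\Phi_k(\HH)=\Px^k(S:\HH\text{ shatters }S)$, and let $\varphi_k$ be its
floor. Since $\varphi_0=1$ and $\varphi_{d+1}=0$, there is a least
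$\kappa\in[N]$ with $\varphi_\kappa=0$. For $k\in[\kappa]$, we have
$\Phi_{k-1}(V)\ge\varphi_{k-1}>0$ almost surely. The estimators then correspond
to the quantities
\[
\Delta^{(k)}(x)=\frac{\Px^{k-1}(S:V\text{ shatters }(S,x))}{\Phi_{k-1}(V)},
\qquad
\Gamma^{(k)}(x,y)=1-\frac{\Phi_{k-1}(V[(x,-y)])}{\Phi_{k-1}(V)}.
\]
Let $A_k=\{x:\Delta^{(k)}(x)\ge1/4\}$ and $B_k=\{x:\Delta^{(k)}(x)\ge1/16\}$.
Each step below introduces exponentially likely events, and draws its conclusion
on the intersection of those introduced so far.

\emph{The estimates are accurate.}
Consider $\hat\Delta^{(k)}_m(x)$ and $\hat\Gamma^{(k)}_m(x,\pm1)$ for
$k\le\kappa$, where either $m=\ell$ and $x=w_i$ with $i\le\ell^3$, or
$\ell<m\le\ell+n^2$ and $x=X_m$. As $\hat D_k\ge2/\ell$ implies $M_k\le n^2$,
these include all such estimates used in the first $\kappa$ rounds. Given $V$
and $x$, each is a ratio $\hat u/\hat v$ of two averages of $m^3$ i.i.d.\
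indicators, with $\hat u\le\hat v$ and with means $u$ and $v\ge\varphi_{k-1}$.
If both averages are within $\varphi_{k-1}/32$ of their means, then $\hat v>0$
and
\[
|\hat u/\hat v-u/v|\le(|\hat u-u|+|\hat v-v|)/v\le1/16.
\]
By \eqref{eq:hoeffding} and a union bound, it is exponentially likely that this
holds for all of these polynomially many estimates. Then $\hat D_k$ counts every
$w_i\in A_k$ with $i\le\ell^3$, and no $w_i\notin B_k$. Also by
\eqref{eq:hoeffding}, it is exponentially likely that the frequencies of $A_k$
and $B_k$ among $w_1,\ldots,w_{\ell^3}$ are within $1/\ell$ of their
probabilities. Thus
\begin{equation}
\label{eq:sandwich}
\Px(A_k)\le\hat D_k\le\Px(B_k)+3/\ell\qquad\text{for all }k\le\kappa.
\end{equation}

\emph{The constraint on $t$ is inactive through round $\kappa$.}
By the accuracy of the estimates, round $k\le\kappa$ requests labels only in
$A_k$. Condition on $(X_1,\ldots,X_\ell,W_1,W_2)$, which determines $A_k$,
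$M_k$, and whether \eqref{eq:sandwich} holds. When it does, the number of the
round's examples lying in $A_k$ is binomial with mean
$M_k\Px(A_k)\le n/(6\cdot2^k)$. So it is exponentially likely that each round
$k\le\kappa$ makes at most $n/(3\cdot2^k)$ requests. Throughout these rounds we
then have $t\le(2-2^{-\kappa})n/3$, which is less than $\lfloor2n/3\rfloor$ for
large $n$.

\emph{The labels in $\LL_\kappa$ are correct.}
By Lemma~\ref{lem:floor}, it is exponentially likely that
$\Phi_{\kappa-1}(V)<\frac87\varphi_{\kappa-1}$. For each $m>\ell$, the set
$V[(X_m,f(X_m))]$ is distributed as $V_{\ell+1}$, so its $\Phi_{\kappa-1}$ value
is almost surely at least $\varphi_{\kappa-1}$. Hence each $X_m$ in round
$\kappa$ has $\Gamma^{(\kappa)}(X_m,-f(X_m))\le1/8$, and so
$\hat\Gamma^{(\kappa)}_m(X_m,-f(X_m))<1/4$. If both $V[(x,+1)]$ and $V[(x,-1)]$
shatter $S$, then $V$ shatters $(S,x)$. Therefore
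\[
\hat\Delta^{(\kappa)}_m(X_m)+\hat\Gamma^{(\kappa)}_m(X_m,+1)
+\hat\Gamma^{(\kappa)}_m(X_m,-1)\ge1.
\]
Step~4 is reached only when the first term is below $1/2$. In that case
$\hat\Gamma^{(\kappa)}_m(X_m,f(X_m))>1/4$, and the inferred label is $f(X_m)$.

\emph{The sample $\LL_\kappa$ is large.}
The mean of $\Delta^{(\kappa)}$ under $\Px$ is
$\Phi_\kappa(V)/\Phi_{\kappa-1}(V)$. Markov's inequality and
\eqref{eq:sandwich} give
$\hat D_\kappa\le16\,\Phi_\kappa(V)/\varphi_{\kappa-1}+3/\ell$. Since
$\varphi_\kappa=0$, Lemma~\ref{lem:floor} makes it exponentially likely that
$\hat D_\kappa\le1/(6\cdot2^\kappa(K+1))$, and hence that $M_\kappa\ge Kn$.

\emph{The selection loses a factor of at most $2$.}
Condition on $h_1,\ldots,h_N$, which are independent of the examples searched in
Step~6, and let $h_r$ have the least error rate among them. For $j<r$, the mean
of $e_{rj}$ is at most $1/2$. For $k>r$ with $\er(h_k)>2\er(h_r)$, the mean of
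$e_{kr}$ exceeds $2/3$, by the calculation in Lemma~\ref{lem:duel}. By
\eqref{eq:hoeffding}, it is exponentially likely that the former are all at most
$7/12$ and the latter all exceed $7/12$. Then $r$ qualifies in Step~7 and none
of these $k$ does, so $\er(\hat h_n)\le2\er(h_r)\le2\er(h_\kappa)$.

To finish, let $h^*$ be the output of $\alg_p$, with the same internal
randomness as in round $\kappa$, on the examples of $\LL_\kappa$ with their true
labels. We have shown it is exponentially likely that $M_\kappa\ge Kn$ and
$\er(\hat h_n)\le2\er(h^*)$. Since $M_\kappa$ is independent of
$X_{\ell+1},X_{\ell+2},\ldots$, we have $\E[\er(h^*)\mid M_\kappa]=R(M_\kappa)$.
Thus
\[
\E[\er(\hat h_n)]
\le2\,\E\big[R(M_\kappa)\,\mathbf 1[M_\kappa\ge Kn]\big]+ae^{-bn}
\]
for some $a,b>0$, which gives \eqref{eq:gain} with $\rho=2$.
\end{proof}

\end{document}
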